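\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\title{Identifying User Causal Behavior Graphs with One Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Causer recommender of Wang et al.\ predicts each item from the history of its parents in a learned causal graph. Their main theorem says that, for a small sparsity penalty, this graph is Markov equivalent to the true one. Their argument uses a class of graph-coherent distributions, a lemma on the divergence from that class, and four cases on skeletons and v-structures. We replace these steps with one inequality: omitting a true edge costs at least a conditional mutual information. The proof needs only Gibbs' inequality and the chain rule. It shows that the learned graph \emph{equals} the true graph, for an explicit range of penalties. We also show that the original assumptions, read literally, exclude every true graph with an edge. Our proof does not rely on this defect, since it uses only a weaker condition that can be met on every directed acyclic graph.
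\end{abstract}

\section{Introduction}
A purchase often explains a later one. Someone who buys a camera, for instance, may soon buy a memory card. Wang et al.~\cite{causer} describe such relations by a directed acyclic graph (DAG) on the items, and learn it by penalized maximum likelihood. Their Theorem~1 guarantees that the result lies in the Markov equivalence class of the true graph.

Their argument follows that of Brouillard et al.~\cite{dcdi} for data without a time order. For such data, an edge can sometimes be reversed at no cost in likelihood, so skeletons and v-structures must be compared separately. A sequential recommender is different. If the edge from the camera to the card is absent, then the predictor of the card cannot see past camera purchases, whatever the other edges are. This suggests a question: can the theorem be proved by pricing one directed edge at a time?

Two points need care. (1) The loss is an infimum over an arbitrary model class, so the price must be bounded away from zero uniformly in the parameters. (2) The assumption in~\cite{causer} concerns two items at the \emph{same} step, whereas an edge carries information \emph{between} steps. We handle (1) with Gibbs' inequality, whose lower bound contains no parameter. We handle (2) by splitting one item off from all the others, so that a single mutual information records both kinds of dependence.

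Our contributions are the following.

$\bullet$ We give a short proof of the theorem of~\cite{causer}, with no coherent class, divergence lemma or analysis of v-structures.

$\bullet$ The same proof gives exact recovery and an explicit range of penalties, under weaker assumptions.

$\bullet$ We show that the original assumptions are degenerate and that the weaker ones are not.

$\bullet$ We show that the method also covers causes acting within one step, where it yields Markov equivalence.

Section~\ref{pre} fixes the setting. Section~\ref{ident} contains the results, and the proof of the main theorem is complete within Section~\ref{main}. Section~\ref{rela} discusses earlier work, and Section~\ref{conclu} concludes.

\section{Preliminaries}\label{pre}
\subsection{Sequential Recommendation}
Let $\V$ be a finite item set. A random user, drawn from a finite set, produces interactions $X^1,\dots,X^T\in\{0,1\}^{\V}$, where $T\ge2$. We write $X_C^t$ for the coordinates of $X^t$ in $C\subseteq\V$, and $X_{-j}^t$ for those other than $j$. The superscripts $<t$ and $\le t$ denote histories. As in the proof in~\cite{causer}, the user is left out of the notation. Predictors may depend on the user, and all entropies and independence statements are conditional on the user.

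For a DAG $G$ on $\V$, let $\pa_G(b)$ be the parent set of item $b$, and let $|G|$ be the number of edges. The model predicts each item from the history of its parents:
\begin{equation}\label{model}
f_G(x^t\mid x^{<t};\Theta)=\prod_{b\in\V}f_b\big(x_b^t\mid x^{<t}_{\pa_G(b)};\Theta\big).
\end{equation}
Each factor is a probability distribution on $\{0,1\}$. The factors are otherwise arbitrary. They may depend on $t$ and $G$, and they may share parameters. The loss of $G$ is
\[
L(G)=\inf_\Theta\sum_{t=1}^T\E\big[-\log f_G(X^t\mid X^{<t};\Theta)\big].
\]
A \emph{learned graph} is a DAG that minimizes
\begin{equation}\label{obj}
L(G)+\lambda|G|.
\end{equation}
This is the negative of the score $S(G)$ analyzed in~\cite{causer}, since the $\ell_1$ norm of a binary adjacency matrix counts its edges.

\subsection{Causal Discovery}
An inner node of a path is a \emph{collider} if both of its edges on the path point to it. A set $C$ \emph{blocks} the path if it contains an inner non-collider, or if some collider lies outside $C$ together with all its descendants. For disjoint sets $A,B,C$, we say that $C$ \emph{d-separates} $A$ and $B$ if it blocks every path between them. The main proof needs only that adjacent nodes are never d-separated.

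\begin{definition}
The \emph{skeleton} of a DAG is its set of adjacent pairs. A \emph{v-structure} is a path $i\to k\leftarrow j$ with $i,j$ nonadjacent. Two DAGs are \emph{Markov equivalent} if their skeletons and v-structures coincide.
\end{definition}

\subsection{Entropy}
We use three textbook facts on finite-valued random variables \cite[Ch.~2]{cover}.

\textbf{Gibbs' inequality.} For every conditional distribution $q$, we have $\E[-\log q(Y\mid Z)]\ge H(Y\mid Z)$.

\textbf{Chain rule.} $H(Y,Y'\mid Z)=H(Y'\mid Z)+H(Y\mid Y',Z)$.

\textbf{Mutual information.} The difference
\[
I(Y;Y'\mid Z)=H(Y\mid Z)-H(Y\mid Y',Z)
\]
is nonnegative. It vanishes exactly when $Y$ and $Y'$ are independent given $Z$.

Put $h=\sum_t H(X^t\mid X^{<t})$. By Gibbs' inequality, $L(G)\ge h$ for every $G$. The excess $L(G)-h$ is the infimum of the total Kullback--Leibler (KL) divergence between the data and the model. The capacity assumption of~\cite{causer}, as used there, says that this infimum is zero for the true graph.

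\section{Identifiability Analysis}\label{ident}
\subsection{The Main Theorem}\label{main}
The following is Theorem~1 of~\cite{causer}, with a stronger conclusion.

\begin{theorem}\label{thm}
Let $G^*$ be the true DAG. Assume that:
\begin{enumerate}
\item[(i)] the model can fit the data with $G^*$, that is, $L(G^*)=h$;
\item[(ii)] whenever $C$ does not d-separate $A$ and $B$ in $G^*$, the variables $X_A^t$ and $X_B^t$ are dependent given $X_C^{\le s}$, for all $1\le s<t\le T$;
\item[(iii)] the factors $f_b$ are strictly positive, with finite entropy.
\end{enumerate}
Then for all small enough $\lambda>0$, the only learned graph is $G^*$. In particular, the learned graph is Markov equivalent to $G^*$.
\end{theorem}

\begin{proof}
For an edge $i\to j$ of $G^*$, put $R=\V\setminus\{i,j\}$ and
\[
\delta_{ij}=\sum_{t=1}^T I\big(X_j^t;\,X^{<t},X_{-j}^t\mid X_R^{<t}\big).
\]
Since $i$ and $j$ are adjacent, (ii) says that $X_j^2$ and $X_i^2$ are dependent given $X_R^1$. So the term $t=2$ is positive, and $\delta_{ij}>0$.

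Let $G$ be a DAG without the edge $i\to j$. Then $\pa_G(j)\subseteq R$, so $f_j$ is a distribution for $X_j^t$ given $X_R^{<t}$. The product of the other factors is a distribution for $X_{-j}^t$ given $X^{<t}$. We apply Gibbs' inequality to these two distributions, for every $\Theta$, and then use the chain rule:
\begin{align}
L(G)&\ge\sum_t\big[H(X_j^t\mid X_R^{<t})+H(X_{-j}^t\mid X^{<t})\big]\notag\\
&=h+\sum_t\big[H(X_j^t\mid X_R^{<t})-H(X_j^t\mid X^{<t},X_{-j}^t)\big]\notag\\
&=h+\delta_{ij}.\label{gap}
\end{align}

Now take any $\lambda>0$ such that
\begin{equation}\label{range}
\lambda|G^*|<\delta_{ij}\quad\text{for every edge $i\to j$ of $G^*$.}
\end{equation}
At $G^*$, objective~\eqref{obj} equals $h+\lambda|G^*|$. At a DAG missing an edge $i\to j$ of $G^*$, it is at least $h+\delta_{ij}$. At a DAG strictly containing $G^*$, it is at least $h+\lambda(|G^*|+1)$. Both bounds exceed $h+\lambda|G^*|$.
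\end{proof}

\begin{remark}
The proof never uses (iii), and it uses (ii) only through the consequence
\begin{center}
(ii$'$)\quad $\delta_{ij}>0$ for every edge $i\to j$ of $G^*$.
\end{center}
Thus (i) and (ii$'$) alone give exact recovery for every $\lambda>0$ satisfying~\eqref{range}.
\end{remark}

\subsection{Assumption Analysis}
The weakening from (ii) to (ii$'$) matters. The original assumptions are degenerate, whereas (ii$'$) asks only that each true edge have some effect.

\begin{proposition}\label{prop}
(a) If (i) and (ii) hold, then $G^*$ has no edges.

(b) Suppose the data are generated by a model of the form~\eqref{model}, with graph $G^*$ and strictly positive factors $p_b$. For an edge $i\to j$ of $G^*$, we have $\delta_{ij}>0$ if and only if, for some step and some user of positive probability, changing the history of $i$ alone can change $p_j$.
\end{proposition}

\begin{proof}
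(a) Suppose $G^*$ has an edge. Following edges backwards, we find an edge $a\to b$ such that $a$ has no parents. The computation in~\eqref{gap} is valid for any set $R\supseteq\pa_G(j)$. With $G=G^*$, $j=a$ and $R=\emptyset$, it gives
\[
0=L(G^*)-h\ge\sum_t I(X_a^t;\,X^{<t},X_{-a}^t).
\]
So $X_a^2$ and $X_b^2$ are independent, which contradicts (ii) with $C=\emptyset$.

(b) The law of $X_j^t$ given $(X^{<t},X_{-j}^t)$ is $p_j$. Hence the $t$-th term of $\delta_{ij}$ vanishes exactly when $p_j$ is almost surely determined by $X_R^{<t}$ and the user. Every history has positive probability, and $p_j$ ignores the history of $j$. So this happens exactly when $p_j$ also ignores the history of $i$.
\end{proof}

For example, take any DAG $G^*$, let $\sigma$ be the logistic function, and set $X^0=0$ and
\begin{equation}\label{ex}
p_j(1\mid X^{<t})=\sigma\Big(\sum_{i\in\pa_{G^*}(j)}X_i^{t-1}\Big).
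\end{equation}
Then (ii$'$) holds, and our proof recovers $G^*$ with any model class that contains this mechanism.

\begin{remark}
One could instead read (ii) with the users pooled, while the predictor still sees the user. Then (ii) does not exclude edges that have no effect. Indeed, take $G^*$ to be $a\to b$ on two items, and take two users whose interactions are independent coin flips with biases $1/4$ and $3/4$. Pooling makes the items dependent, yet the empty graph can fit the data exactly. This reading therefore needs the convention that changing a cause changes its effect, which is how~\cite{causer} defines an edge. With that convention, and with the true mechanism in the strictly positive model class, Proposition~\ref{prop}(b) gives (ii$'$). So the conclusion holds under this reading too.
\end{remark}

\subsection{Causes Within One Step}
Dependence at the same step becomes a natural assumption when a parent can act within that step. The method covers this variant as well. Replace $x^{<t}_{\pa_G(b)}$ by $x^{\le t}_{\pa_G(b)}$ in~\eqref{model}, and call the resulting loss $\tilde L$. The product is still a distribution because $G$ is acyclic, so $\tilde L(G)\ge h$. Here we also allow $T=1$, which is the usual setting of a faithful Bayesian network.

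\begin{theorem}\label{same}
Assume that $\tilde L(G^*)=h$, and that
\[
\gamma_{ijC}=\sum_t I(X_i^t;X_j^t\mid X_C^{\le t})
\]
is positive whenever $C\subseteq\V\setminus\{i,j\}$ does not d-separate the distinct items $i,j$ in $G^*$. Let $\lambda>0$ be such that $\lambda|G^*|$ is below all these positive numbers. Then every DAG $G$ minimizing $\tilde L(G)+\lambda|G|$ is Markov equivalent to $G^*$.
\end{theorem}

\begin{proof}
Comparing $G$ with $G^*$ gives $|G|\le|G^*|$ and $\tilde L(G)-h\le\lambda|G^*|$. Fix a topological order of $G$. Let $Z_b^t$ consist of $X^{<t}$ and all $X_a^t$ with $a$ before $b$. By the chain rule, $h=\sum_{t,b}H(X_b^t\mid Z_b^t)$.

Let $i,j$ be nonadjacent in $G$, with $i$ before $j$, and put $C=\pa_G(i)\cup\pa_G(j)$. Apply Gibbs' inequality to $f_j$ given $X_C^{\le t}$, and to each other $f_b$ given $Z_b^t$. Since $Z_j^t$ contains $X_i^t$ and $X_C^{\le t}$, we get
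\[
\tilde L(G)-h\ge\sum_t\big[H(X_j^t\mid X_C^{\le t})-H(X_j^t\mid Z_j^t)\big]\ge\gamma_{ijC}.
\]
So $\gamma_{ijC}\le\lambda|G^*|$, and $C$ must d-separate $i$ and $j$ in $G^*$.

In particular, pairs nonadjacent in $G$ are nonadjacent in $G^*$. As $|G|\le|G^*|$, the skeletons agree. Let $k$ be a common neighbor of such a pair $i,j$. By the definition of $C$, the path $(i,k,j)$ has a collider in $G$ exactly when $k\notin C$. The same is true in $G^*$, because $C$ blocks the path there. So the v-structures agree.
\end{proof}

\section{Related Work}\label{rela}
The argument draws on both score-based causal discovery and the study of causality in time series.

\textbf{Relation with the original proof.}
The only earlier argument for the main theorem that we know is the one in~\cite{causer}. It introduces the class $M(G)$ of distributions coherent with the d-separations of $G$. It states without proof that a distribution outside $M(G)$ has KL divergence bounded away from zero on that class, and then treats four graphical cases. It also needs $f_G\in M(G)$, which can fail. For the fork $b\leftarrow a\to c$ with mechanism~\eqref{ex}, $X_b^3$ and $X_c^3$ are dependent given $X_a^1$. Inequality~\eqref{gap} makes all of these steps unnecessary.

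\textbf{Relation with score-based causal discovery.}
Weighing a KL gap against a small edge penalty is the strategy of Brouillard et al.~\cite{dcdi}, whose theorem also covers interventions. For $T=1$, Theorem~\ref{same} is its observational case for binary variables. The split into candidates that miss a needed variable and candidates that are too large appears in Das et al.~\cite[Theorem~3.1]{sc3d}, who follow Nazaret et al.~\cite{sdcd}. They select the Markov boundary of one variable, and obtain a positive KL gap from faithfulness and positivity assumptions. We compute a lower bound on the gap directly, and need neither Markov boundaries nor positivity. The link between likelihood scores and conditional mutual information is classical; see Cowell~\cite{cowell}. In Theorem~\ref{same}, the edge count follows Raskutti and Uhler~\cite{ru}, and the separator $\pa_G(i)\cup\pa_G(j)$ goes back to Verma and Pearl~\cite{vp}.

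\textbf{Relation with Granger causality.}
Measuring a cause by the predictive value of its history is Granger's idea~\cite{granger}. It is also known that time order can determine a graph exactly \cite[Ch.~10]{peters}. Quinn et al.~\cite{quinn} identify the log-loss value of a history with directed information, and prove that positive, strictly causal processes have a unique minimal generative graph. Muhammad et al.~\cite{m2c} use that identity to motivate a masked forecasting objective. Our $\delta_{ij}$ is a variant of directed information. It does not condition on the target's own past, and it includes the other items at the current step. The latter change is what lets assumption (ii) enter in one line.

\section{Conclusion, Limitation and Future Work}\label{conclu}
\textbf{Conclusion.}
In the Causer objective, omitting a true edge costs at least $\delta_{ij}$ in loss, and adding an edge to the true graph costs at least $\lambda$. These two facts prove the identifiability theorem of~\cite{causer} and sharpen it to exact recovery.

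\textbf{Limitation and Future Work.}
Like the original theorem, our results concern global minimizers of the population objective over binary item-level graphs. They do not cover finite samples, the continuous relaxation, or the cluster-level graph used in the implementation of~\cite{causer}. The explicit margin in~\eqref{gap} is a natural starting point for a finite-sample analysis.

\end{document}
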